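# Statewise Trust Regions Do Not Prevent Negative Transfer in Relative Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much return can be lost by Relative Policy Optimization (RPO), which evaluates a policy in a source Markov Decision Process (MDP) and improves it through one step of the target dynamics. We consider the exact tabular iteration with a fixed source, no entropy bonus and rewards in $[0,1]$. Let $H=1/(1-\gamma)$, let the two dynamics be within total variation $\delta_1$, and let each update move the policy by at most $\delta_2$ in total variation at every state. When $1/\delta_2$ is an integer, we prove that the worst-case target loss from a source-optimal warm start is
$$(1+O(1/H))\min\{(1+\delta_2)\,\delta_1H^3,\ H\}.$$
For other radii, the factor $1+\delta_2$ is correct to within $\delta_2^2/4$. Deploying the warm start unchanged loses at most $2\delta_1H^2$. In our examples the warm start is optimal in both MDPs, and the loss persists forever. A lower bound of the same order holds for statewise KL constraints and conservative mixtures, under every schedule of radii that are at most $1/4$ and have a divergent sum. In contrast, a KL penalty with a small fixed step and a full-support start brings the asymptotic last-iterate loss down to $O(\delta_1H^2)$.

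## Introduction

Reinforcement learning (RL) works best where experience is cheap. In robotics and other physical applications, a policy is therefore often trained in a simulated *source* environment and then adapted to a *target* environment. Xu et al. (2024) proposed RPO for this adaptation. They bound the error of one update in terms of the dynamics discrepancy $\delta_1$ and the policy discrepancy $\delta_2$, and observe that transfer succeeds when $\delta_1$ is small. This leaves open how small $\delta_1$ must be for a whole run to be safe, and whether a small $\delta_2$ can compensate. Three lines of work bear on these questions.

The first studies transfer between nearby MDPs. By the simulation lemma (Kearns and Singh 2002), sharpened by Lobel and Parr (2024), a source-optimal policy loses at most $2\delta_1H^2$ in the target. We call this the *zero-shot* bound. Feng, Yin, and Yang (2019) and Qu et al. (2024) give lower bounds on the number of target samples needed to do substantially better. Those obstacles are statistical, whereas the loss studied here occurs with exact expectations.

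The second studies error propagation. RPO is an approximate policy iteration in the source, with action-value errors of at most $\delta_1H$. For unconstrained greedy updates, the classical bound of Bertsekas and Tsitsiklis (1996) gives an asymptotic source loss of at most $2\delta_1H^3$. Chain examples show that bounds of this type are tight (see also Scherrer and Lesner 2012; Lesner and Scherrer 2015). Those examples use full greedy steps and errors chosen afresh at every iteration. In RPO, all errors must come from one fixed transition kernel.

The third studies cautious updates. Conservative policy iteration (Kakade and Langford 2002; Scherrer 2014) and TRPO (Schulman et al. 2015) restrict the size of each step. KL-penalized value iteration averages its errors over iterations (Azar, Gómez, and Kappen 2012; Vieillard et al. 2020). We know of no earlier lower bound showing that the full classical error amplification survives arbitrarily small trust regions.

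In this paper we prove that it survives, and we find its leading constant for total variation. We first give a lemma showing that a fixed target can program the choices of RPO. We use it to build pairs of MDPs on which RPO permanently destroys an optimal policy, and we prove a matching upper bound. Shrinking the trust region from the whole simplex towards a point saves at most a factor of two, to leading order. We then extend the lower bound to other statewise trust regions and to varying radii. Finally, we show that a penalty removes the extra factor of $H$.

## Preliminaries

**Reinforcement Learning.** The source and target are finite MDPs with dynamics $\mathcal P$ and $\mathcal P'$. They share their states, their possibly state-dependent action sets, a reward $r(s,a,s')\in[0,1]$, a discount $\gamma\in(0,1)$ and an initial distribution with full support. They form a *$\delta_1$-pair* if
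$$\max_{s,a}D_{TV}\big(\mathcal P(\cdot|s,a),\mathcal P'(\cdot|s,a)\big)\le\delta_1 .$$
We write $V^{\mathcal P,\pi}$, $Q^{\mathcal P,\pi}$ and $J(\mathcal P,\pi)$ for values and expected returns. The target loss is
$$\mathrm{Gap}(\pi)=\max_{\pi'}J(\mathcal P',\pi')-J(\mathcal P',\pi)\in[0,H].$$
"Optimal" always means optimal at every state. Inner products $\langle\cdot,\cdot\rangle$ run over the actions at one state.

**Relative Policy Optimization.** Given $\pi_k$, let $V_k=V^{\mathcal P,\pi_k}$ and $Q_k=Q^{\mathcal P,\pi_k}$. Define the *score*
$$\tilde Q_k(s,a)=\mathbb E_{s'\sim\mathcal P'(\cdot|s,a)}\big[r(s,a,s')+\gamma V_k(s')\big].$$
Written as an exact sum over actions, the objective that Xu et al. derive from their Proposition 3 is
$$\sum_s d^{\mathcal P',\pi_k}(s)\,\langle\pi(\cdot|s),\tilde Q_k(s,\cdot)\rangle, \tag{1}$$
where $d^{\mathcal P',\pi_k}$ is the discounted target occupancy. We define **RPO-TV** by letting $\pi_{k+1}$ maximize (1) subject to
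$$\max_sD_{TV}\big(\pi(\cdot|s),\pi_k(\cdot|s)\big)\le\delta_2 .$$
All occupancies are positive, so the maximization separates over states.

The implementation of Xu et al. approximates (1) further and uses Soft Actor-Critic. Their full algorithm also retrains the source. Our results do not cover those modifications.

**The Policy Improvement Theorem.** Let $A_k=\langle\pi_{k+1}-\pi_k,Q_k\rangle$. Then $V_{k+1}-V_k=(I-\gamma\mathcal P_{\pi_{k+1}})^{-1}A_k$ (Kakade and Langford 2002). Hence, if $A_k\ge-b$ at every state for some $b\ge0$, then
$$V_{k+1}-V_k\ \ge\ A_k-\gamma bH\ \ge\ -bH. \tag{2}$$

**The Simulation Lemma.** Since $r+\gamma V^{\mathcal P,\pi}$ takes values in $[0,H]$, every $\delta_1$-pair satisfies
$$\|\tilde Q_k-Q_k\|_\infty\le\delta_1H,\qquad \|V^{\mathcal P',\pi}-V^{\mathcal P,\pi}\|_\infty\le\delta_1H^2. \tag{3}$$

## The Gate Lemma

In our examples each state has a *cost* in $[0,1]$, and the reward is one minus the cost of the current state. For a given policy, the normalized costs-to-go are
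$$\ell=1-V^{\mathcal P,\pi}/H,\qquad \ell'=1-V^{\mathcal P',\pi}/H .$$
A *gate* is a state $j$ with actions $0$ and $1$. We write $z_j=\pi(1|j)$.

**Lemma 1.** *Let $H\ge7$ and $0<\delta\le H^{-2}$, and define $\lambda$ by $\lambda/(1-\lambda)=2\gamma^2\delta H$. Take finitely many gates. Give each gate $j$ a cost $c_j$ and a nonzero affine function $\sigma_j$ of the probabilities $z_i$ at the zero-cost gates. Then there are a $\delta$-pair on these gates and four further states, and a constant $\mu\ge1-2/H$, such that for every policy and every gate:*

*(a) $\ell(j)=(1-\lambda)c_j+\lambda z_j$;*

*(b) $\ell'(j)=\lambda/2+\mu c_j$;*

*(c) the score of action $1$ minus that of action $0$ has the sign of $\sigma_j(z)$.*

Appendix A contains the proof. Two consequences drive the constructions.

- By (c), the target can make gates oscillate. The score differences are tiny, but a trust-region step at a two-action state depends only on their sign.
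- By (a), an oscillating gate changes its source value by $\lambda H\approx2\delta H^2$. A state that chooses among such gates can be led to choose one just before its value falls. Stacking such states, as in the chain of Bertsekas and Tsitsiklis (1996), multiplies the loss by $H$.

## RPO with a Total Variation Constraint (RPO-TV)

For $\delta_2\in(0,1]$, set
$$L=\lceil1/\delta_2\rceil,\qquad \varrho=1-(L-1)\delta_2\in(0,\delta_2],\qquad g_\pm=1+\delta_2\pm\varrho(\delta_2-\varrho).$$
Both $g_+$ and $g_-$ are at least $1$ and lie within $\delta_2^2/4$ of $1+\delta_2$. Both equal $1+\delta_2$ when $1/\delta_2$ is an integer.

**Theorem 2.** *For all $H\ge7$ and $\delta_1,\delta_2\in(0,1]$, there are a $\delta_1$-pair and a policy $\pi_0$, optimal in both MDPs, such that every run of RPO-TV from $\pi_0$ satisfies*
$$\mathrm{Gap}(\pi_k)\ \ge\ (1-6/H)\min\{g_-\delta_1H^3,\ H\}$$
*for all sufficiently large $k$.*

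The proof is in Appendix C. The next result shows that the leading constant cannot be increased when $g_-=g_+$.

**Proposition 3.** *For every $\delta_1$-pair, every source-optimal $\pi_0$ and every $k$, RPO-TV satisfies*
$$\mathrm{Gap}(\pi_k)\ \le\ \min\{g_+\delta_1H^3+4\delta_1H^2,\ H\}.$$

The proof is in Appendix D. The factor $1+\delta_2$ has a simple source. Each step adds mass $\delta_2$ to the best action, and this mass can remain there for $1/\delta_2$ steps. Meanwhile the value of the action can fall by about $2\delta_2\delta_1H^2$ per step. A smaller radius slows the fall and the correction equally. The average fall is $(1+\delta_2)\delta_1H^2$.

Together, the two results identify the accuracy that RPO-TV requires. As $H\to\infty$, its worst-case loss is $o(H)$ if and only if $\delta_1=o(H^{-2})$, whatever the radius. For zero-shot transfer, $\delta_1=o(H^{-1})$ suffices.

## RPO with Other Trust Regions

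The pair in Theorem 2 is tuned to one radius. We now give a single pair that defeats varying radii and other geometries. At step $k$, we maximize (1) under one of the following constraints, imposed at every state:

- **Total variation:** $D_{TV}(\pi,\pi_k)\le\eta_k$.
- **Mixture:** $\pi=(1-\eta_k)\pi_k+\eta_k\pi'$ for some $\pi'$.
- **KL:** $D_{KL}(\pi_k\,\|\,\pi)\le2\eta_k^2$.

A state at which all scores tie keeps its policy.

**Theorem 4.** *For all $H\ge7$ and $\delta_1\in(0,1]$, there are a $\delta_1$-pair with at most two actions per state and a policy $\pi_0$, optimal in both MDPs, with the following property. For each of the three constraints and every sequence $\eta_k\in(0,1/4]$ with $\sum_k\eta_k=\infty$, the run from $\pi_0$ satisfies*
$$\mathrm{Gap}(\pi_k)\ \ge\ 10^{-7}\min\{\delta_1H^3,\ H\}$$
*for all sufficiently large $k$.*

The proof is in Appendix E. We have not optimized the constant. Since the pair does not depend on the schedule, the radii may be chosen adaptively, subject to the stated conditions. There is no conflict with monotonic improvement theorems, which certify a step only when its estimated gain exceeds the error terms.

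## RPO with a KL Penalty

A constraint responds to a tiny score difference with a full step, while a penalty responds in proportion to it. Maximizing $\langle\pi,\tilde Q_k\rangle-\beta^{-1}D_{KL}(\pi\|\pi_k)$ at each state gives
$$\pi_{k+1}(a|s)\ \propto\ \pi_k(a|s)\exp\big(\beta\tilde Q_k(s,a)\big). \tag{4}$$

**Proposition 5.** *Let $\beta>0$, and suppose that $\pi_0(a|s)\ge\pi_{\min}>0$ for all $s,a$. For every $\delta_1$-pair and every $K\ge1$, iteration (4) satisfies*
$$\mathrm{Gap}(\pi_K)\ \le\ 2\delta_1H^2+\frac{\beta\delta_1^2H^4}{4}+\frac{H^2+H\beta^{-1}\ln(1/\pi_{\min})}{K}.$$

Appendix F proves this by combining the averaging idea of Azar, Gómez, and Kappen (2012) and Vieillard et al. (2020) with the telescoping argument for natural policy gradient (Agarwal et al. 2021). For $\beta\le1/(\delta_1H^2)$, the asymptotic loss is at most $2.25\,\delta_1H^2$, which is close to the zero-shot bound. The extra horizon factor in Theorems 2 and 4 therefore depends on how the objective is optimized.

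## Didactic Example

Take $\delta_2=1/2$. In the construction for Theorem 2, each chain state has four exits, leading to four gates. A smaller $z$ means a better exit. Once the state has settled, its policy evolves as follows.

| Iteration | $z$ at the four gates | Policy on the four exits | Mean $z$ |
|---|---|---|---|
| $k$ | $(0,\frac12,1,\frac12)$ | $(0,0,\frac12,\frac12)$ | $\frac34$ |
| $k+1$ | $(\frac12,0,\frac12,1)$ | $(\frac12,0,0,\frac12)$ | $\frac34$ |
| $k+2$ | $(1,\frac12,0,\frac12)$ | $(\frac12,\frac12,0,0)$ | $\frac34$ |

Every update moves mass from the worst exit to the best one, yet the mean stays at $(1+\delta_2)/2$.

For the size of the effect, take $\gamma=0.99$ and $\delta_1=10^{-4}$, so that returns lie in $[0,100]$. Zero-shot transfer loses at most $2$. Iteration (4) with $\beta=1$ loses at most $2.25$ in the limit. For every radius, there is a pair on which RPO-TV eventually loses at least $94$ at every iteration.

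## Future Work

The leading constant for non-integer $1/\delta_2$ is located only between $g_-$ and $g_+$. We have not determined the sharp worst case for mixture or KL constraints. Constraints averaged over states, as used in practical TRPO, couple the states and fall outside our lower bounds. It would also be useful to know how quickly the source must be retrained to prevent the loss from building up.

## References

Agarwal, A.; Kakade, S.; Lee, J.; and Mahajan, G. 2021. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 22.

Azar, M. G.; Gómez, V.; and Kappen, H. J. 2012. Dynamic policy programming. *JMLR*, 13.

Bertsekas, D. P.; and Tsitsiklis, J. N. 1996. *Neuro-Dynamic Programming*. Athena Scientific.

Feng, F.; Yin, W.; and Yang, L. F. 2019. How does an approximate model help in reinforcement learning? arXiv:1912.02986.

Kakade, S.; and Langford, J. 2002. Approximately optimal approximate reinforcement learning. *ICML*.

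Kearns, M.; and Singh, S. 2002. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49.

Lesner, B.; and Scherrer, B. 2015. Non-stationary approximate modified policy iteration. *ICML*.

Lobel, S.; and Parr, R. 2024. An optimal tightness bound for the simulation lemma. *Reinforcement Learning Conference*.

Qu, C.; Shi, L.; Panaganti, K.; You, P.; and Wierman, A. 2024. Hybrid transfer reinforcement learning: Provable sample efficiency from shifted-dynamics data. arXiv:2411.03810.

Scherrer, B. 2014. Approximate policy iteration schemes: A comparison. *ICML*.

Scherrer, B.; and Lesner, B. 2012. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. *NeurIPS*.

Schulman, J.; Levine, S.; Abbeel, P.; Jordan, M.; and Moritz, P. 2015. Trust region policy optimization. *ICML*.

Vieillard, N.; Kozuno, T.; Scherrer, B.; Pietquin, O.; Munos, R.; and Geist, M. 2020. Leverage the average: An analysis of KL regularization in reinforcement learning. *NeurIPS*.

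Xu, J.; Zhou, C.; Zhang, Y.; Wang, B.; and Han, L. 2024. Relative policy-transition optimization for fast policy transfer. *AAAI*. arXiv:2206.06009.

## A. Proof of the Gate Lemma 1

Add absorbing states $\top$ and $\bot$, with costs $0$ and $1$. Add two zero-cost *constant gates*, one with only action $0$ and one with only action $1$. They have $z=0$ and $z=1$, respectively. Put $p=\gamma\delta$ and $\zeta=(1-\gamma)\delta$. At gate $j$, the transitions are as follows.

- **Source.** With probability $2p$, action $0$ moves to $\top$ and action $1$ moves to $\bot$. Otherwise the state stays at $j$.
- **Target.** Action $a$ moves to $\top$ with probability $p$ and to $\bot$ with probability $p$. With probability $\zeta$, it moves to a zero-cost gate drawn from a distribution $\nu_{j,a}$. Otherwise the state stays at $j$.

Corresponding rows differ by at most $p+\zeta=\delta$ in total variation.

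The source Bellman equation is
$$\ell(j)=(1-\gamma)c_j+\gamma\big[2pz_j+(1-2p)\ell(j)\big].$$
Since $\lambda=2\gamma p/(1-\gamma+2\gamma p)$, this gives (a).

Let $\mu=1/(1+\gamma(2p+\zeta)H)$, so that $\mu\ge1-2\delta H\ge1-2/H$. The function in (b) equals $\lambda/2$ at all zero-cost gates. Substitution shows that it solves the target Bellman equation
$$\ell'(j)=(1-\gamma)c_j+\gamma\big[p+\zeta\lambda/2+(1-2p-\zeta)\ell'(j)\big]$$
for every policy. This proves (b).

By (a), the score difference in (c) equals
$$\gamma\zeta H\lambda\sum_i\big(\nu_{j,0}(i)-\nu_{j,1}(i)\big)z_i.$$
Write $\sigma_j(z)=\sum_i\alpha_iz_i$ with $\sum_i\alpha_i=0$. This is possible because the constant gate with $z=1$ can carry the constant term, and the one with $z=0$ can balance the sum. Let $\nu_{j,0}$ and $\nu_{j,1}$ be the normalized positive and negative parts of $\alpha$. The score difference is then a positive multiple of $\sigma_j(z)$. At the constant gates, $\nu$ is arbitrary. $\square$

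## B. Some Useful Lemmas

**Lemma 6.** *Let $\pi^+$ maximize $\langle\cdot,q\rangle$ over the distributions within total variation $\eta$ of $\pi$. Then, for every $\tau\le\max q$,*
$$\pi^+\{q<\tau\}=\big(\pi\{q<\tau\}-\eta\big)_+ .$$

*Proof.* Every feasible distribution gives $\{q<\tau\}$ at least the mass on the right. Moving mass to a best action, taking it from the worst actions first, attains equality for all $\tau$ at once. Moreover,
$$\langle\pi^+,q\rangle=\max q-\int_{-\infty}^{\max q}\pi^+\{q<\tau\}\,d\tau .$$
Hence every maximizer attains equality for almost every $\tau$. Both sides are left-continuous, so equality holds for every $\tau$. $\square$

We attach a *chain* to the gates of Lemma 1. It consists of zero-cost states in levels $1,\dots,m$, with the same transitions in both MDPs. Actions at level $i$ lead to level $i-1$ or to gates, and actions at level $1$ lead only to gates. At a chain state, a higher score means a smaller expected $\ell$ at the successor.

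**Lemma 7.** *Suppose that $\pi_0$ plays action $0$ at every two-action gate, descends the chain one level at a time, and moves from level $1$ only to zero-cost two-action gates. Then $\pi_0$ is optimal in both MDPs, and it has $\ell'=\gamma^i\lambda/2$ at level $i$.*

*Proof.* Optimality at the gates follows from Lemma 1(a) and (b). In the source, $\pi_0$ has $\ell=0$ on the chain. In the target, every policy started at level $i$ reaches a gate within $i$ steps, and every gate has $\ell'\ge\lambda/2$. Thus every policy has $\ell'\ge\gamma^i\lambda/2$ at level $i$, and $\pi_0$ attains this value. $\square$

At a two-action state, let $U_\eta(x)$ be the largest probability that a constraint of radius $\eta$ permits for an action of current probability $x$. A *push up* replaces $x$ by $U_\eta(x)$. A *push down* replaces it by $1-U_\eta(1-x)$.

**Lemma 8.** *For each constraint in Theorem 4, $U_\eta$ is nondecreasing and $x\le U_\eta(x)\le x+\eta$. After consecutive pushes up of total radius $t$, the probability is at least $\omega(t)=(1-e^{-t/2})^2$. After consecutive pushes down of total radius $t$, it is at most $2e^{-t/2}$.*

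*Proof.* The first two claims are immediate for total variation and mixtures. For KL, the step bound is Pinsker's inequality. Monotonicity holds because the binary divergence $D_{KL}(x\|x')$ decreases as $x$ increases towards $x'$.

Let $s=\sqrt x<1$, $s'=s+\frac\eta2(1-s)$ and $x'=s'^2$. Then
$$x'-x\le\eta s'(1-s)\le\eta(1-x),$$
so $x'$ is feasible for mixtures and total variation. Since $1-x'\ge1-s'\ge(1-s)/2$, we also have
$$D_{KL}(x\|x')\le\frac{(x'-x)^2}{x'(1-x')}\le2\eta^2 .$$
In all three cases, therefore, $1-\sqrt{U_\eta(x)}\le e^{-\eta/2}(1-\sqrt x)$. Iterating gives the bound $\omega(t)$. The last claim follows by symmetry, since $1-\omega(t)\le2e^{-t/2}$. $\square$

## C. Proof of Theorem 2

Write $\eta=\delta_2$, and apply Lemma 1 with $\delta=\min\{\delta_1,1/(g_-H^2)\}$. Put $X=g_-\delta H^2\le1$. At the end we will choose $m$ large and $\xi>0$ small.

**The clock.** Define a waveform on the integers by
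$$w(a)=0\ \ (a\le0),\qquad w(a)=\min\{1,a\eta\}\ \ (0\le a\le L),\qquad w(a+L)=1-w(a)\ \ (a\ge0).$$
For $a\ge0$, it has three properties:

- $w(a+1)$ is obtained from $w(a)$ by a maximal total variation step, up or down;
- $|w(a+1)-w(a)|\ge\varrho$;
- $w(a)=0$ if $2L$ divides $a$, and $w(a)\ge\varrho$ otherwise.

Take zero-cost gates $t=0,\dots,2Lm-1$, all started at $z=0$, with
$$\sigma_0=1-z_{L-1}-z_0,\qquad \sigma_t=z_{t-1}-z_t-\varrho/2\quad(t\ge1).$$
We claim that $z_t=w(k-t)$ at iteration $k$. This holds at $k=0$. Assume it holds at iteration $k$.

For $t\ge1$, we have $\sigma_t=w(k+1-t)-w(k-t)-\varrho/2$. If $k<t$, this is negative, and the gate stays at $0$. Otherwise it has the sign of the required step.

For $t=0$ and $k\ge L-1$, we have $\sigma_0=w(k+1)-w(k)$. For $k<L-1$, we have $\sigma_0=1-w(k)>0$, and the waveform is rising. Lemma 1(c) now proves the claim at $k+1$.

**The chain.** Level $i$ has a single state $s_i$. Put $t_i=2L(i-1)$ and
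$$c_1=0,\qquad c_{i+1}=\gamma\big(c_i+\gamma^2X/H\big)-2L\xi .$$
Take $\xi$ small enough that $2L\xi<\min\{\lambda\varrho,\gamma^3X/H\}$. Then $c_i$ increases to $\gamma^3X-2L\xi H$.

State $s_i$ has exits $j=0,\dots,2L-1$. Exit $j$ leads to a new gate with cost $c_i+j\xi\in[0,1]$ and affine function $\sigma_{t_i+j}$. This gate copies clock gate $t_i+j$, so at iteration $k$ it has
$$\ell=(1-\lambda)(c_i+j\xi)+\lambda\,w(k-t_i-j). \tag{5}$$
For $i\ge2$, there is also an action *continue*, which leads to $s_{i-1}$. The policy $\pi_0$ continues at these states and uses exit $0$ at $s_1$. By Lemma 7, it is optimal in both MDPs.

**The induction.** We show by induction on $i$ that, for all $k\ge t_i+L$, the policy at $s_i$ uses only exits and
$$\ell(s_i)\ge(1-\lambda)(c_{i+1}+2L\xi). \tag{6}$$

Let $i\ge2$. By (5) and the hypothesis for $s_{i-1}$, any exit whose gate has $z=0$ strictly beats *continue* from iteration $t_i-L$ onwards. During iterations $t_i-L,\dots,t_i$, all exit gates have $z=0$, so exit $0$ is the unique best action. Since $L\eta\ge1$, exit $0$ holds all the mass at iteration $t_i+1$. The same conclusion holds for $i=1$ by the choice of $\pi_0$.

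Now consider iteration $t_i+a$ with $a\ge1$. Say that an exit $j\le a$ has *age* $(a-j)\bmod2L$. Since $2L\xi<\lambda\varrho$, two exits whose values of $z$ differ by at least $\varrho$ are ranked by $z$. The exit of age $0$ has $z=0$. Any other exit with $z=0$ has $j>a$, and hence a larger cost. Therefore the exit of age $0$ is the unique best action. Among ages $1,\dots,L$, older exits are strictly worse.

Suppose the policy is supported on ages $1,\dots,L$. By Lemma 6, the update puts mass $\eta$ on age $0$. This exhausts the budget, so no other action gains mass, and the mass is taken from the oldest exits first. All these ages then increase by one.

It follows that, for $1\le a\le L$, the policy has mass $\eta$ on each of the ages $1,\dots,a-1$ and the remaining mass on age $a$. At $a=L$, it has mass $\eta$ on each of the ages $1,\dots,L-1$ and mass $\varrho$ on age $L$. The update reproduces this distribution, so it persists for all $a\ge L$. Its mean value of $z$ is
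$$\frac{\eta^2L(L-1)}2+\varrho=\frac{(1-\varrho)(1-\varrho+\eta)+2\varrho}{2}=\frac{g_-}2 .$$
Using (5) and $\lambda/(1-\lambda)=2\gamma^2\delta H$, we obtain
$$\ell(s_i)\ge\gamma\Big[(1-\lambda)c_i+\frac{\lambda g_-}2\Big]=(1-\lambda)\,\gamma\big(c_i+\gamma^2X/H\big).$$
This is (6).

**The target loss.** For $k\ge t_m+L$, the policy always exits at $s_m$. Lemma 1(b) gives $\ell'(s_m)\ge\gamma\mu c_m$, while the optimal value is $\gamma^m\lambda/2$. As $\xi\to0$ and $m\to\infty$, the difference between these quantities tends to
$$\gamma^4\mu X\ \ge\ (1-4/H)(1-2/H)X\ >\ (1-6/H)X .$$
The last inequality is strict, and the loss from every other state is nonnegative. We can therefore fix $\xi$, $m$ and a full-support initial distribution sufficiently concentrated on $s_m$ so that $\mathrm{Gap}(\pi_k)\ge(1-6/H)XH$ for all $k\ge t_m+L$. Finally, $XH=\min\{g_-\delta_1H^3,H\}$. $\square$

## D. Proof of Proposition 3

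Write $\eta=\delta_2$, $\varepsilon=\delta_1H$ and $D=2\eta\varepsilon H$. Each update satisfies $\langle\pi_{k+1}-\pi_k,\tilde Q_k\rangle\ge0$ and $\|\pi_{k+1}-\pi_k\|_1\le2\eta$ at every state. By (3), $A_k\ge-2\eta\varepsilon$. Then (2) gives $V_{k+1}\ge V_k-D$, and hence
$$\tilde Q_{k+1}\ge\tilde Q_k-D. \tag{7}$$

Let $\Sigma=\sum_{j\ge0}(1-j\eta)_+=L(1+\varrho)/2$. Then $2\eta\Sigma=(1-\varrho+\eta)(1+\varrho)=g_+$. Define
$$B=H(2\varepsilon+D\Sigma)=2\delta_1H^2+g_+\delta_1H^3,\qquad M(s)=V_0(s)-\gamma B-\varepsilon .$$
We prove by induction on $k$ that, at every state,
$$V_k\ge V_0-B,\qquad \pi_k\{\tilde Q_k<M-jD\}\le(1-j\eta)_+\quad(j=0,1,\dots). \tag{8}$$

At $k=0$, every action played by $\pi_0$ has $Q_0=V_0$, and so has score at least $M$. Thus (8) holds.

Assume (8) at $k$. Its first part gives
$$\max_a\tilde Q_k\ \ge\ \langle\pi_0,Q_k\rangle-\varepsilon\ \ge\ M .$$
For $j\ge1$, inequality (7) and Lemma 6 yield
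$$\pi_{k+1}\{\tilde Q_{k+1}<M-jD\}\le\pi_{k+1}\{\tilde Q_k<M-(j-1)D\}\le(1-j\eta)_+ .$$
The case $j=0$ is trivial. Summing these tail bounds gives $\langle\pi_{k+1},\tilde Q_{k+1}\rangle\ge M-D\Sigma$. By (3),
$$V_{k+1}=\langle\pi_{k+1},Q_{k+1}\rangle\ge M-D\Sigma-\varepsilon=V_0-B .$$
This completes the induction.

The source loss is thus at most $B$. Applying (3) to $\pi_k$ and to a target-optimal policy gives $\mathrm{Gap}(\pi_k)\le B+2\delta_1H^2$. The bound $\mathrm{Gap}(\pi_k)\le H$ always holds. $\square$

## E. Proof of Theorem 4

Apply Lemma 1 with $\delta=\min\{\delta_1,H^{-2}\}$. Let $n=250$ and $\theta=10^{-6}$.

**The clock.** We use a twisted ring counter, a standard digital circuit. Take zero-cost gates $1,\dots,2n$, all started at $z=0$, and read the indices of $z$ modulo $2n$. Define $x_j=z_j$ for $1\le j\le n$, and extend to all integers by $x_{j+n}=1-x_j$. Give gate $j$ the function
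$$\sigma_j=x_{j-1}-\tfrac12 .$$
For every integer $j$, both $x_j$ and $z_j$ are pushed up, pushed down or held according to the sign of $x_{j-1}-\frac12$. Initially $z_j\le x_j$, and the monotonicity in Lemma 8 preserves this inequality.

We divide the iterations into stages. Stage $1$ starts at iteration $0$. Stage $j+1$ starts at the first iteration after the start of stage $j$ at which $x_j>\frac12$. We claim that throughout stage $j$,
$$x_{j-n+1},\dots,x_{j-1}>\tfrac12,\qquad x_j\le\tfrac12 . \tag{9}$$
This holds at iteration $0$. While it holds, indices $j-n+2,\dots,j$ are pushed up. Index $j-n+1$ is not pushed down, because $x_{j-n}=1-x_j\ge\frac12$. Since $\sum_k\eta_k=\infty$, Lemma 8 shows that $x_j$ eventually exceeds $\frac12$. At that iteration $x_{j+1}=1-x_{j-n+1}<\frac12$, so (9) holds for stage $j+1$.

Consequently, among the stages with positive numbers, index $j$ is:

- pushed down throughout stages $j-n,\dots,j-2$;
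- not pushed up in stage $j-1$;
- pushed up throughout stages $j,\dots,j+n-2$.

Every stage has total radius at least $\frac14$. To see this, it suffices to show that $x_j\le\frac14$ when stage $j$ starts. For $j\le n$, we have $x_j=0$ at that time. For $j>n$, induction and Lemma 8 give $x_j\le2e^{-(n-1)/8}<\frac14$.

**Followers lag behind the clock.** Let $y_1,\dots,y_{2n}$ be probabilities, indexed modulo $2n$, that are pushed or held under the same constraint and radii. Suppose that from some iteration on, $y_j$ is pushed up whenever $z_j<\theta$. We claim that at every sufficiently late iteration,
$$\max_j\,y_jz_j\ge10^{-3}. \tag{10}$$

Take $j$ large, and write $v_j=1-y_j$. After the $125$ stages $j-250,\dots,j-126$, Lemma 8 gives $z_j\le2e^{-125/8}<\theta$. This remains true until stage $j$ starts. Thus $y_j$ is pushed up throughout the next $125$ stages, and $v_j<\theta$ when stage $j$ starts.

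During stage $j$, the inequality $v_j\le\max\{\theta,z_j\}$ is preserved. If $z_j<\theta$, then $v_j$ does not increase. Otherwise, the next value of $v_j$ is at most $U_{\eta_k}(v_j)\le U_{\eta_k}(z_j)$, which is the next value of $z_j$. Since $z_j\le x_j\le\frac12$, we conclude that $y_j\ge\frac12$ throughout stage $j$.

Now consider an iteration in stage $j+1$, and let $t$ be the total radius used since that stage started.

- Suppose $t\le\frac18$. The last step of stage $j$ had radius at most $\frac14$, so $y_j\ge\frac12-\frac14-\frac18=\frac18$. Also $z_j\ge\omega(\frac14)$.
- Suppose $t>\frac18$. Then $y_{j+1}\ge\frac12$ and $z_{j+1}\ge\omega(\frac18)$.

Both $\omega(\frac14)/8$ and $\omega(\frac18)/2$ exceed $10^{-3}$, which proves (10).

**The chain.** Define
$$a_0=\lambda\theta,\qquad a_i=\gamma(a_{i-1}+\lambda\theta),\qquad c_i=\frac{a_{i-1}-\lambda\theta}{1-\lambda}.$$
Then $a_i$ increases to $\gamma H\lambda\theta$, and $0\le c_i\le2\theta$.

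Level $i$ consists of states $(i,j)$ for $1\le j\le2n$. The clock gates serve as level $0$. At $(i,j)$, *continue* leads to a uniformly random state of level $i-1$. *Exit* leads to a new gate with cost $c_i$ and function $\sigma_j$. That gate copies $z_j$, so it has
$$\ell=a_{i-1}+\lambda(z_j-\theta).$$
The policy $\pi_0$ always continues. By Lemma 7, it is optimal in both MDPs.

Let $u_i$ be the average of $\ell$ over level $i$. We show by induction that $u_i\ge a_i$ at all sufficiently late iterations. For $i=0$, applying (10) with $y_j\equiv1$ gives $u_0\ge\lambda\cdot10^{-3}/500\ge a_0$.

Suppose the claim holds for $i-1$, and let $y_j$ be the exit probability at $(i,j)$. From some iteration on, exit is strictly better whenever $z_j<\theta$. Hence (10) applies, and eventually
$$u_i\ \ge\ \gamma\Big[a_{i-1}+\frac{\lambda}{2n}\sum_jy_j(z_j-\theta)\Big]\ \ge\ \gamma\Big[a_{i-1}+\lambda\Big(\frac{10^{-3}}{500}-\theta\Big)\Big]=a_i .$$

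**The target loss.** Lemma 1 gives $\ell'\ge\ell/2$ at every gate. The chain has zero costs and identical transitions in both MDPs, so the inequality also holds on the chain. From a uniform start at level $m$, the target loss is therefore eventually at least $H(a_m/2-\gamma^m)$. As $m\to\infty$, this tends to
$$\frac{\gamma^3\theta\,\delta H^3}{1+2\gamma^2\delta H}\ >\ 0.4\,\theta\,\delta H^3 ,$$
where we used $H\ge7$ and $\delta\le H^{-2}$. Fix a large $m$ and a full-support initial distribution close to this uniform start. Neither choice depends on the constraint or the radii. Since $\delta H^3=\min\{\delta_1H^3,H\}$, the theorem follows. $\square$

## F. Proof of Proposition 5

Write $\varepsilon=\delta_1H$, and at each state let $\Delta_k=\pi_{k+1}-\pi_k$. By (4) and Pinsker's inequality,
$$\beta\langle\Delta_k,\tilde Q_k\rangle=D_{KL}(\pi_{k+1}\|\pi_k)+D_{KL}(\pi_k\|\pi_{k+1})\ge\|\Delta_k\|_1^2 .$$
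Together with (3), this gives
$$A_k\ge\beta^{-1}\|\Delta_k\|_1^2-\varepsilon\|\Delta_k\|_1\ge-\beta\varepsilon^2/4 .$$
Hence (2) implies
$$A_k\le V_{k+1}-V_k+\beta\varepsilon^2H/4. \tag{11}$$

Let $M_k=\beta^{-1}\ln\langle\pi_k,e^{\beta\tilde Q_k}\rangle$, so that
$$\tilde Q_k-M_k=\beta^{-1}\ln(\pi_{k+1}/\pi_k). \tag{12}$$
Averaging (12) under $\pi_k$ and under $\pi_{k+1}$ shows that $\langle\pi_k,\tilde Q_k\rangle\le M_k\le\langle\pi_{k+1},\tilde Q_k\rangle$. By (3),
$$-\varepsilon\le M_k-V_k\le A_k+\varepsilon .$$

Let $\bar V$, $\bar Q$ and $\bar M$ be the averages of $V_k$, $\tilde Q_k$ and $M_k$ over $0\le k<K$. Telescoping (11) and (12) gives
$$-\varepsilon\le\bar M-\bar V\le\varepsilon+\frac{\beta\varepsilon^2H}4+\frac HK,\qquad \bar Q-\bar M=\frac{1}{\beta K}\ln\frac{\pi_K}{\pi_0}.$$
Since $D_{KL}(\pi_K\|\pi_0)\ge0$, it follows that
$$\langle\pi_K,\bar Q\rangle-\bar V\ge-\varepsilon .$$
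Since $\pi_K/\pi_0\le1/\pi_{\min}$, every policy $\pi$ satisfies
$$\langle\pi,\bar Q\rangle-\bar V\le\varepsilon+\frac{\beta\varepsilon^2H}4+\frac{H+\beta^{-1}\ln(1/\pi_{\min})}K .$$

By linearity, $\bar Q=\mathbb E_{\mathcal P'}[r+\gamma\bar V]$. Hence, for every $\pi$,
$$V^{\mathcal P',\pi}-\bar V=(I-\gamma\mathcal P'_\pi)^{-1}\big(\langle\pi,\bar Q\rangle-\bar V\big).$$
The inverse matrix is nonnegative and has row sums $H$. Apply the upper bound to a target-optimal policy and the lower bound to $\pi_K$. Subtracting gives the stated inequality. $\square$
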